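\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\bS}{\mathbf S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bF}{\mathbf F}
\newcommand{\EE}{\mathbb E}
\newcommand{\sY}{\hat\sigma_{\mathbf Y}}
\newcommand{\Dext}{\Delta_{\mathrm{ext}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Concavity and the order of phase transitions in the denoising of rotationally invariant rectangular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large rectangular matrix with a rotationally invariant prior is observed in
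Gaussian noise of variance $\Delta$. What shapes can the limiting minimal
mean-square error (MMSE) take as a function of $\Delta$? For every fixed aspect
ratio and every compactly supported limiting spectrum of the signal, we prove
that the MMSE is twice continuously differentiable, so there is no phase
transition of order one, two or three. We write its second derivative as minus
a sum of squares, and show that for a non-zero signal the curve is strictly
concave. More strongly, the reciprocal of the rectangular free Fisher
information is concave in $\Delta$. Both concavity statements are false for
scalar signals. Two derivatives are the most that one can have in general. When
the signal is a product of two Gaussian factors, with extensive but deficient
rank, we prove that there is exactly one phase transition. It is of fourth
order: the third derivative of the MMSE diverges logarithmically.
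\end{abstract}

\section{Introduction}

We study the recovery of a matrix $\bS^*\in\mathbb R^{m\times p}$ from
$\bY=\bS^*+\sqrt\Delta\,\bZ$, where $\bZ$ is Gaussian and the law of $\bS^*$ is
invariant under rotations on both sides. Troiani, Erba, Krzakala, Maillard and
Zdeborov\'a \cite{TEKMZ} found the optimal denoiser for this problem and a
formula for its error in the high-dimensional limit. They plotted the error
against $\Delta$ for a product of two Gaussian factors. As the rank fraction
tends to zero, their curves approach the low-rank curve, which has a phase
transition.

This raises a question about the curves themselves. The spectrum of the signal
is an infinite-dimensional parameter, and it may have atoms, gaps and structure
on many scales. How much of this can show in the shape of the error curve? In
particular, can the curve have a threshold or an inflection point, and does the
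low-rank transition survive at extensive rank?

It turns out that little can show. The curve is always concave and has two
continuous derivatives. The low-rank transition does survive, but its order
rises from three to four.

\subsection{Definition of the model}

We use the normalization of \cite{TEKMZ}. The entries of $\bZ$ are i.i.d.\
centred Gaussians of variance $(mp)^{-1/2}$, and $m,p\to\infty$ with
$p/m\to R_1\in[1,\infty)$. We call a prior \emph{admissible} if:
\begin{itemize}
\item it has a finite second moment and is invariant under
$\bS\mapsto\mathbf U\bS\mathbf V$ for all orthogonal $\mathbf U,\mathbf V$;
\item the empirical law of the $m$ singular values of $\bS^*$ converges weakly,
almost surely, to a deterministic law $\mu$ with compact support and
$\int s^2\,d\mu(s)=\sqrt{R_1}$.
\end{itemize}
The last equality only sets the signal power to one. No regularity of $\mu$ is
assumed. The main example is the Gaussian factorized prior
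\begin{equation}\label{eq:fact}
\bS^*=\frac{\bF\mathbf X}{\sqrt r\,(mp)^{1/4}},\qquad r/m\to R_2\in(0,\infty),
\end{equation}
where $\bF\in\mathbb R^{m\times r}$ and $\mathbf X\in\mathbb R^{r\times p}$ have
i.i.d.\ standard Gaussian entries.

Let $\sY$ be the symmetrized limiting singular value density of $\bY$. The
denoiser of \cite{TEKMZ} replaces each singular value $\lambda$ of $\bY$ by
\[
\xi(\lambda)=\lambda-\frac{2\Delta}{\sqrt{R_1}}
\left[\frac{R_1-1}{2\lambda}
+\mathrm{p.v.}\!\int\frac{\sY(x)}{\lambda-x}\,dx\right].
\]
The object of this paper is the following function.

\begin{proposition}\label{prop:limit}
For an admissible prior and $\Delta>0$, the Bayes error
$(mp)^{-1/2}\,\EE\|\bS^*-\EE[\bS^*|\bY]\|_F^2$ converges to
\begin{equation}\label{eq:mmse}
\MMSE(\Delta)=\Delta-\frac{\Delta^2}{R_1^{3/2}}
\int\left[\frac{4\pi^2}{3}\,\sY(\lambda)^3
+(R_1-1)^2\,\frac{\sY(\lambda)}{\lambda^2}\right]d\lambda .
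\end{equation}
\end{proposition}

This formula is not new. It is the explicit form of \cite[Result 2]{TEKMZ}
given in \cite{PM,He}. Appendix~\ref{app:limit} contains a short proof, so that
our results concern the actual limit under no further hypothesis.

By the I-MMSE relation \cite{GSV}, the MMSE is a first derivative of the mutual
information. A phase transition of order $k$ is therefore a value of $\Delta$
near which the MMSE is of class $C^{k-2}$ but not $C^{k-1}$. For $k=1$ it is a
discontinuity.

\subsection{Main results}

\begin{result}[No transition below fourth order]\label{res:C2}
For every $R_1\ge1$ and every admissible prior, $\MMSE$ is of class $C^2$ on
$(0,\infty)$, and
\begin{equation}\label{eq:sos}
\MMSE''(\Delta)=-\frac{2}{R_1^{3/2}}\int_{\{\sY>0\}}
\left[\pi^2\sY^2\,(\partial_\lambda\xi)^2
+\frac{3(R_1-1)^2}{4}\,\frac{\xi^2}{\lambda^4}
+R_1\,\dot\xi^{\,2}\right]\sY\,d\lambda ,
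\end{equation}
where $\dot\xi=\partial_\Delta\xi+\frac{\lambda-\xi}{2\Delta}\,\partial_\lambda\xi$.
\end{result}

The quantity $\dot\xi$ is the rate of change of a cleaned singular value when
one follows the spectrum as the noise grows. Formula \eqref{eq:sos} shows that
the MMSE is concave. A stronger statement concerns the \emph{extrinsic variance}
\[
\Dext(\Delta)=\frac{\Delta\,\MMSE(\Delta)}{\Delta-\MMSE(\Delta)} .
\]
This is the power of the i.i.d.\ Gaussian signal that has the same MMSE at noise
level $\Delta$. Up to a constant factor, $\Delta+\Dext$ is the reciprocal of the
integral in \eqref{eq:mmse}, which is the rectangular free Fisher information
of the observation.

\begin{result}[Concavity]\label{res:concave}
Let $R_1\ge1$ and let the prior be admissible. If $\mu$ is the limiting singular
value law of $\bZ$, then $\Dext\equiv1$. For every other $\mu$,
\[
\Dext''(\Delta)<0\qquad\text{for all }\Delta>0 .
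\]
In both cases $\MMSE''(\Delta)<0$ for all $\Delta>0$.
\end{result}

We prove Results~\ref{res:C2} and~\ref{res:concave} in
Section~\ref{sec:general}. The next result shows that $C^2$ cannot be improved
to $C^3$. Let
\[
d\nu(\ell)=(1-R_2)_+\,\delta_0(d\ell)
+\frac{\sqrt{(\ell_+-\ell)(\ell-\ell_-)}}{2\pi\ell}\,
\mathbf 1_{[\ell_-,\ell_+]}(\ell)\,d\ell,
\qquad \ell_\pm=(1\pm\sqrt{R_2})^2,
\]
be the limiting spectral law of $\bF\bF^T/m$.

\begin{result}[Phase diagram of the factorized prior]\label{res:fact}
Consider the prior \eqref{eq:fact}, with any $R_1\ge1$. If $R_2\ge1$, then
$\MMSE$ is real analytic on $(0,\infty)$. If $R_2<1$, it is real analytic except
at one point $\Delta_c$, the unique positive solution of
\begin{equation}\label{eq:Dc}
\min_{0<b<\ell_-}\int\left(\frac{R_2\Delta_c+\ell}{\ell-b}\right)^2d\nu(\ell)=R_1 .
\end{equation}
There is a constant $A=A(R_1,R_2)>0$ such that
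\begin{equation}\label{eq:log}
\MMSE'''(\Delta)=A\log|\Delta-\Delta_c|+O(1)\qquad(\Delta\to\Delta_c).
\end{equation}
As $R_2\to0$ with $R_1$ fixed,
\begin{equation}\label{eq:shift}
\Delta_c=\frac{\sqrt{R_1}}{R_2}
\left[1-\frac32\big(1+R_1^{-1/2}\big)^{2/3}R_2^{1/3}+O\big(R_2^{1/2}\big)\right].
\end{equation}
\end{result}

At $\Delta_c$ the two bulks of singular values of $\bY$ merge. We prove
Result~\ref{res:fact} in Section~\ref{sec:priors}. There we also show that
\eqref{eq:log} holds, with $\Delta_c=1$, when the signal is a uniformly random
square orthogonal matrix.

\subsection{Consequences and comparisons}

\emph{Low rank.} With $\delta=R_2\Delta$, the low-rank curve of
\cite[Appendix C]{TEKMZ} is
\[
1-\frac{(R_1-\delta^2)_+^2}{R_1(\delta+R_1)(\delta+1)} .
\]
Its second derivative jumps at $\delta=\sqrt{R_1}$, the
Baik--Ben Arous--P\'ech\'e threshold \cite{BBP}. By Result~\ref{res:C2}, no
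admissible prior has such a third-order transition. By Result~\ref{res:fact},
a small positive rank fraction turns it into a fourth-order transition and moves
it by a relative amount of order $R_2^{1/3}$.

\emph{Scalar signals.} For $m=p=1$, a uniform sign is a rotationally invariant
signal. Its MMSE and its extrinsic variance are positive, and are $o(\Delta)$ as
$\Delta\to0$. Hence neither is concave. Result~\ref{res:concave} is thus an
effect of high dimension, and it cannot follow from an inequality that holds for
all Gaussian channels.

\emph{Changing the noise level.} By Jensen's inequality, a known but random
noise level gives a smaller average error than a constant level with the same
mean. Also, $\Dext$ lies below each of its tangents. Its value and its slope are
explicit functionals of $\sY$ (Lemma~\ref{lem:derivs}). So the spectrum observed
at one noise level bounds the MMSE from above at every other level, without any
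deconvolution.

We do not determine the optimal modulus of continuity of $\MMSE''$ over all
priors. In particular, we do not know whether some prior has a stronger
singularity than \eqref{eq:log}.

\subsection{Related works}

The optimal denoiser and its error were obtained in \cite{BABP,MKMZ} for
symmetric matrices and in \cite{TEKMZ,PM} for rectangular ones.

Pourkamali, Barbier and Macris \cite{PBM} proved that the symmetric MMSE formula
is continuous, which excludes first-order transitions. They left open whether
transitions of higher order exist. For the spectrum
$\frac12(\delta_{-1}+\delta_1)$, their numerics suggested a singularity of the
form $(\gamma-1)^3\log|\gamma-1|$ in the signal-to-noise ratio $\gamma$. The form
of \eqref{eq:log} is thus their prediction, and Section~\ref{sec:flat} proves it
for their example. For the symmetric Wishart prior they saw no transition in the
derivatives that they examined numerically.

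For rectangular matrices, continuity was conjectured in \cite{PM}. He, Chen, Ma,
Zhang and Yuan \cite[Lemmas 1 and 2]{He} proved that $\MMSE(\Delta)/\Delta$ is
continuous and strictly decreasing, and that $\Dext$ is nondecreasing. In their
work $\Dext$ is a transfer function of a message-passing algorithm. These are
the strongest earlier results on the shape of the curve that we know. They also
follow from Result~\ref{res:concave}, since both functions are nonnegative.

The integral in \eqref{eq:mmse} goes back to Voiculescu's free Fisher
information \cite{Voi}; see \cite{BG} for the rectangular theory and \cite{GVSS}
for recent inequalities of Stam type. For the classical heat flow, the
reciprocal of the Fisher information is concave when the initial density is
log-concave \cite{Tos}. Result~\ref{res:concave} needs no such hypothesis.

Our proofs use the hydrodynamic description of the spectrum \cite{Mat,GH}, which
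\cite[Section 4]{TEKMZ} uses to evaluate an HCIZ integral. The difficulty is that
the fluid may have infinitely many edges, with unbounded gradients near them. We
control these in Lemma~\ref{lem:reg}. Its proof follows the analysis of Biane
\cite{Bia} and of Dozier and Silverstein \cite{DS2}. The two-point identity in
that proof was used in \cite[Lemma 3]{He} to show that $\xi$ is monotone; we
extract a gradient estimate from it. The parametrization of the spectrum in
Section~\ref{sec:factproof} is that of Silverstein and Choi \cite{SC}.

\section{Analytical derivation of the curvature of the MMSE}\label{sec:general}

Set $\alpha=R_1-1$ and $t=\Delta/\sqrt{R_1}$. Terms with a factor $\alpha$ are
absent when $\alpha=0$. For $z$ in the upper half-plane $\mathbb C^+$, let
$G(z,t)=\int\sY(dx)/(z-x)$. We use the theorem of Dozier and Silverstein
\cite{DS1}, rewritten for singular values: the empirical singular value law of
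$\bY$ converges almost surely, and $g=G(z,t)$ solves
\begin{equation}\label{eq:sc}
g=\int\frac{\omega}{D_s}\,d\mu(s),\qquad
\omega=z-tg,\qquad \omega_1=\omega-\frac{t\alpha}{z},\qquad
D_s=\omega\omega_1-s^2 .
\end{equation}

\subsection{Regularity of the observed spectrum}

Let $\Omega$ be the set of $(x,t)\in\mathbb R\times(0,\infty)$, with $x\ne0$ if
$\alpha>0$, such that \eqref{eq:sc} at $z=x$ has a solution with $\im g<0$. Let
$\Omega_t$ be its section at time $t$. A prime on a function of $(x,t)$ denotes
$\partial_x$.

\begin{lemma}\label{lem:reg}
The set $\Omega$ is open, and $G$ extends analytically in $(z,t)$ across it.
Define real functions $V$ and $w>0$ on $\Omega$ by
\[
f:=G+\frac{\alpha}{2x}=V-iw .
\]
Let $I\subset(0,\infty)$ be a compact interval.
\begin{enumerate}
\item[(a)] The density $\sY$ equals $w/\pi$ on $\Omega_t$ and vanishes elsewhere.
We have $|G|\le t^{-1/2}$. If $\alpha>0$, then $|x|\ge c_\alpha\sqrt t$ on
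$\Omega$, with $c_\alpha>0$. The sets $\Omega_t$, $t\in I$, are uniformly bounded,
and $\{(x,t)\in\Omega:t\in I,\ w\ge\varepsilon\}$ is compact for each
$\varepsilon>0$.
\item[(b)] With $\cD=\partial_t+V\partial_x$, we have on $\Omega$
\begin{equation}\label{eq:euler}
\cD w=-wV',\qquad \cD V=a,\qquad\text{where } a:=ww'-\frac{\alpha^2}{4x^3}.
\end{equation}
\item[(c)] The function $\rho=1+|V'|+w^2(V'^2+w'^2)$ satisfies
$\sup_{t\in I}\int_{\Omega_t}\rho\,dx<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a solution of \eqref{eq:sc} with $\im g<0$ and $\im z\ge0$. Then
$\im\omega_1\ge\im\omega>0$, so $D_s\ne0$. Define
\[
e=(e_1,e_2)=(\omega/D_s,\ s/D_s)\in L^2(\mu;\mathbb C^2),
\]
and write $e\cdot\tilde e=e_1\tilde e_1+e_2\tilde e_2$, without conjugation. The
imaginary part of \eqref{eq:sc} reads
\[
-\im g=\|e_1\|^2\,\im\omega_1+\|e_2\|^2\,\im\omega .
\]
Since $\im\omega=\im z-t\im g$, this gives
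\begin{equation}\label{eq:ward}
t\|e\|^2<1\quad\text{if }\im z>0,\qquad
t\|e\|^2=1\quad\text{if } z\text{ is real}.
\end{equation}
In both cases $|g|\le\|e_1\|\le t^{-1/2}$. For two such solutions $g,\tilde g$ at
points $z,\tilde z$ and the same $t$, subtraction gives
\begin{equation}\label{eq:two}
\tilde g-g=-(\tilde\omega_1-\omega_1)\int e_1\tilde e_1\,d\mu
-(\tilde\omega-\omega)\int e_2\tilde e_2\,d\mu .
\end{equation}
If $\tilde z=z\in\mathbb C^+$, this says
$(\tilde g-g)(1-t\int e\cdot\tilde e\,d\mu)=0$. By \eqref{eq:ward}, $G(z,t)$ is
then the only solution with negative imaginary part.

Now let $z=x$ be real. The derivative of $g-\int\omega/D_s\,d\mu$ with respect to
$g$ is $1-t\int e\cdot e\,d\mu$. By \eqref{eq:ward}, its real part is
$2t\|\im e\|^2\ge2t(\im g)^2>0$. The implicit function theorem gives an analytic
family of solutions near $(x,t)$, and by uniqueness it agrees with $G$ for
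$z\in\mathbb C^+$. So $\Omega$ is open, $G$ extends across it, and the solution at
a point of $\Omega$ is the boundary value of $G$.

\emph{(a)} On $\Omega$ we have $|\omega-x|\le\sqrt t$. Hence $\|e\|\to0$ as
$|x|\to\infty$, uniformly for $t\in I$, and \eqref{eq:ward} bounds $|x|$ from
above. If $\alpha>0$, divide \eqref{eq:sc} by $\omega$ and take imaginary parts:
\[
\frac{x}{t|\omega|^2}
=\Big(2\re\omega-\frac{t\alpha}{x}\Big)\int\frac{d\mu}{|D_s|^2}.
\]
Thus $t\alpha<2x\re\omega\le2|x|(|x|+\sqrt t)$, which bounds $|x|$ from below.

Solutions with $\im g\le-\varepsilon$ are bounded, and their limits are again such
solutions (away from $z=0$ if $\alpha>0$). This proves the compactness statement.
It also shows that $\im G(x+i\eta,t)\to0$ as $\eta\downarrow0$ for every non-zero
$x\notin\Omega_t$. As $G$ is bounded, Stieltjes inversion gives the density.

\emph{(b)} Put $E_j=\int e_j^2\,d\mu$ and $E=E_1+E_2$. Differentiating
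\eqref{eq:sc} gives
\[
(1-tE)\,\partial_zG=-E-\frac{t\alpha}{z^2}E_1,\qquad
(1-tE)\,\partial_tG=EG+\frac\alpha zE_1 .
\]
Also $\omega_1E_1-\omega E_2=G$, by the definition of $D_s$. These three
identities give
\[
\partial_tG+\Big(G+\frac{\alpha}{2z}\Big)\partial_zG=\frac{\alpha G}{2z^2},
\qquad\text{that is,}\qquad
\partial_tf+f\,\partial_zf=-\frac{\alpha^2}{4z^3}.
\]
The imaginary and real parts of the last equation are \eqref{eq:euler}.

\emph{(c)} By symmetry it suffices to treat $x>0$. Take $0<x<\tilde x$ in
$\Omega_t$, not necessarily in the same component, and set
\[
h=\tilde x-x,\qquad \gamma=\tilde\omega-\omega,\qquad
d=\frac{t\alpha h}{x\tilde x}.
\]
By (a), $0\le d\le d_0h$ for a constant $d_0$ that depends only on $\alpha$. We
have $\tilde\omega_1-\omega_1=\gamma+d$ and $t(\tilde g-g)=h-\gamma$, so
\eqref{eq:two} becomes
\begin{equation}\label{eq:two2}
\gamma\Big(1-t\int e\cdot\tilde e\,d\mu\Big)=h+d\,t\int e_1\tilde e_1\,d\mu .
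\end{equation}
By \eqref{eq:ward}, the real part of the bracket is
\[
k=\frac t2\|\tilde e-\bar e\|^2\ \ge\ \frac t2|\tilde g-\bar g|^2
\ \ge\ \frac t2(w+\tilde w)^2 .
\]
Let $\theta=t\|e_1\|^2\in[0,1]$. The Cauchy--Schwarz inequality gives
$|t\int e_1\tilde e_1\,d\mu-\theta|\le\sqrt{2k}$. Multiply \eqref{eq:two2} by
$\bar\gamma$ and take real parts:
\[
k|\gamma|^2\le(h+\theta d)\re\gamma+d\sqrt{2k}\,|\gamma|
\le(h+\theta d)\re\gamma+\tfrac12k|\gamma|^2+d^2 .
\]
Since $d^2\le(h+\theta d)\,d_0^2h$, we obtain
\[
\tfrac12k|\gamma|^2\le(h+\theta d)\,(\re\gamma+d_0^2h).
\]
This has two consequences. First, $\Theta(x)=\re\omega(x)+d_0^2x$ is
nondecreasing on the whole of $\Omega_t\cap(0,\infty)$. It is bounded by (a), so
the integral of $\Theta'\ge0$ over this set is bounded uniformly for $t\in I$.
Second, dividing by $h^2$ and letting $\tilde x\to x$ gives
\[
t\,w^2|\omega'|^2\le(1+d_0)\,\Theta' .
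\]
Finally, $\omega'=1-tV'+itw'-t\alpha/(2x^2)$. Hence $\rho\le C(1+\Theta')$ for
$t\in I$, which proves (c).
\end{proof}

\subsection{Explicit form of the first two derivatives}

For functions on $\Omega$, write
\[
\av{h}=\frac1\pi\int_{\Omega_t}h\,w\,dx,\qquad
\cE(h,k)=\Big\langle\frac{w^2}{3}\,h'k'+\frac{\alpha^2}{4x^4}\,hk\Big\rangle,
\qquad \Phi(t)=\cE(x,x)>0 .
\]
In this notation $\xi=x-2tV$, and \eqref{eq:mmse} reads
\begin{equation}\label{eq:MPhi}
\MMSE(\Delta)=R_1^{-1/2}\big(R_1t-4t^2\Phi(t)\big).
\end{equation}

\begin{lemma}\label{lem:derivs}
The function $\Phi$ is of class $C^2$ on $(0,\infty)$, and
\begin{equation}\label{eq:derivs}
\Phi=\cE(x,x)=\av{V^2},\qquad
\Phi'=-2\cE(x,V)=2\av{aV},\qquad
\Phi''=6\,\cE(V,V)+2\av{a^2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a compact interval $I$. Call a smooth function $h$ on $\Omega$ \emph{tame} if
$|h|\le C\rho$ for $t\in I$. The functions $x$, $V$, $w$ and $\alpha/x$ are bounded
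there. Hence $V'$ is tame, and so is any product of at most two of the functions
$wV'$, $ww'$ and $a$, also after multiplication by a bounded function.

Let $\chi_0$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Set
\[
\chi=\chi_0(w/\varepsilon),\qquad
\tilde\chi=(w/\varepsilon)\,\chi_0'(w/\varepsilon).
\]
Both $1-\chi$ and $\tilde\chi$ are bounded and vanish where $w>2\varepsilon$. The
average $\av\cdot$ contains a factor $w$. So for tame $h$, Lemma~\ref{lem:reg}(c)
gives
\begin{equation}\label{eq:small}
\av{(1-\chi)h}=O(\varepsilon),\qquad \av{\tilde\chi h}=O(\varepsilon),
\qquad\text{uniformly for }t\in I .
\end{equation}
Over $I$ the function $\chi$ has compact support in $\Omega$, so $\av{\chi h}$ is
smooth in $t$. In particular, $\av h$ is continuous in $t$ for every tame $h$.

Put $\cL k=w^2k'/3+\alpha^2k/(4x^3)$, so that $\cE(x,k)=\av{\cL k}$. The equation
$\partial_tw+(wV)'=0$ and integration by parts give, for all smooth $h$ and $k$,
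\begin{align}
\frac{d}{dt}\av{\chi h}&=\av{\chi\,\cD h}-\av{\tilde\chi\,V'h},\label{eq:T}\\
\av{\chi\,\cL k}&=-\av{\chi\,ak}-\tfrac13\av{\tilde\chi\,ww'k}.\label{eq:P}
\end{align}
There are no boundary terms, because of the cutoff. From \eqref{eq:euler},
$\cD x=V$ and $\cD(V')=a'-V'^2$, we get
\[
\cD(\cL x)=-2\,\cL V,\qquad
\cD(\cL V)=\cL a-3\Big(\frac{w^2V'^2}{3}+\frac{\alpha^2V^2}{4x^4}\Big).
\]

Apply \eqref{eq:T} to $h=\cL x$. By \eqref{eq:small}, $\av{\chi h}\to\Phi$ and its
derivative tends to $-2\av{\cL V}$ as $\varepsilon\to0$, both uniformly on $I$.
So $\Phi$ is $C^1$ and $\Phi'=-2\cE(x,V)$. Equation \eqref{eq:P} with $k=V$ gives
$\cE(x,V)=-\av{aV}$.

Next apply \eqref{eq:T} to $h=\cL V$. The term $\cL a$ is not known to be tame,
so we remove it with \eqref{eq:P} before letting $\varepsilon\to0$:
\[
\frac d{dt}\av{\chi\,\cL V}
=-\av{\chi a^2}
-3\Big\langle\chi\Big(\frac{w^2V'^2}{3}+\frac{\alpha^2V^2}{4x^4}\Big)\Big\rangle
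-\Big\langle\tilde\chi\Big(V'\cL V+\frac{ww'a}{3}\Big)\Big\rangle .
\]
Every function that multiplies $\chi$ or $\tilde\chi$ here is tame. The right side
therefore converges uniformly to the continuous function $-\av{a^2}-3\cE(V,V)$.
This proves that $\Phi$ is $C^2$ and gives $\Phi''$.

Finally, \eqref{eq:T} with $h=V^2$ gives $\frac d{dt}\av{V^2}=2\av{aV}=\Phi'$ in
the same way. Both $\av{V^2}$ and $\Phi$ are $O(1/t)$ by Lemma~\ref{lem:reg}(a).
Their difference is constant, so it is zero.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:C2}]
The regularity follows from \eqref{eq:MPhi} and Lemma~\ref{lem:derivs}. We have
$\xi=x-2tV$ and $\cD\xi=-(V+2ta)$. By \eqref{eq:derivs},
\[
\cE(\xi,\xi)=\Phi+2t\Phi'+4t^2\cE(V,V),\qquad
\av{(\cD\xi)^2}=\Phi+2t\Phi'+4t^2\av{a^2}.
\]
Therefore
\[
(t^2\Phi)''=2\Phi+4t\Phi'+t^2\Phi''
=\tfrac32\,\cE(\xi,\xi)+\tfrac12\av{(\cD\xi)^2}.
\]
Since $\MMSE''=-4R_1^{-3/2}(t^2\Phi)''$ and $\cD\xi=\sqrt{R_1}\,\dot\xi$, this is
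\eqref{eq:sos}.
\end{proof}

\subsection{Concavity of the extrinsic variance}

\begin{proof}[Proof of Result~\ref{res:concave}]
By \eqref{eq:MPhi}, $\Delta+\Dext=R_1^{3/2}/(4\Phi)$. So $\Dext''$ has the sign of
$2\Phi'^2-\Phi\Phi''$. Apply the Cauchy--Schwarz inequality to each of the two
expressions for $\Phi'$ in \eqref{eq:derivs}:
\begin{equation}\label{eq:cs}
\Phi'^2\le4\,\Phi\,\cE(V,V),\qquad \Phi'^2\le4\,\Phi\,\av{a^2}.
\end{equation}
It follows that $\Phi\Phi''\ge(\frac64+\frac24)\Phi'^2=2\Phi'^2$, and so
$\Dext''\le0$.

Suppose that $\Dext''$ vanishes at some time $t$. Then both inequalities in
\eqref{eq:cs} are equalities. With $\beta=-\Phi'/(2\Phi)$, this means that
$\cE(V-\beta x,V-\beta x)=0$ and $a=-\beta V$. On a component of $\Omega_t$ we thus
have $V=\beta x+c$ for a constant $c$, and
\[
\Big(V^2+w^2+\frac{\alpha^2}{4x^2}\Big)'=2(VV'+a)=0 .
\]
Call this positive constant $K$. The identity $f^2-2Vf+|f|^2=0$ becomes
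\[
f^2-2(\beta z+c)f+K-\frac{\alpha^2}{4z^2}=0 .
\]
It holds on an interval, hence on $\mathbb C^+$ by analytic continuation. At
infinity $f=(1+\alpha/2)/z+O(z^{-3})$, which forces $K=\beta(2+\alpha)$ and $c=0$.
With $T=1/(2\beta)>0$, the equation reads $G\,(z-TG-T\alpha/z)=1$. This is
\eqref{eq:sc} for pure noise at time $T$.

Expanding \eqref{eq:sc} at infinity gives $\av{x^2}=\sqrt{R_1}+R_1t$, so
$T=t+R_1^{-1/2}$. Hence $G(\cdot,t)$ is the same as for a signal distributed like
$\bZ$. But $G(\cdot,t)$ determines $\mu$, because \eqref{eq:sc} gives
$\int d\mu(s)/(\omega\omega_1-s^2)$ for an open set of values of $\omega\omega_1$.
So $\mu$ is the limiting singular value law of $\bZ$. For that law,
$\MMSE=\Delta/(1+\Delta)$, so $\Dext\equiv1$ and $\MMSE''<0$.

For every other $\mu$ we have shown that $\Dext''<0$ everywhere. Put
$H=\Delta+\Dext$. Then $\MMSE=\Delta-\Delta^2/H$, and
\[
\MMSE''=\frac{\Delta^2H''}{H^2}-\frac{2(H-\Delta H')^2}{H^3}<0 .\qedhere
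\]
\end{proof}

\section{Specific priors}\label{sec:priors}

\subsection{General remarks}

For both priors below, the integral of $w^3$ takes the form treated in the next
lemma. Subscripts $u$, $q$ and $t$ denote partial derivatives, and
$Q_+=\max(Q,0)$.

\begin{lemma}\label{lem:cusp}
Let $Q$ and $B$ be real analytic near $(u_c,t_c)$. Suppose that at this point
\[
Q=Q_u=0,\qquad Q_{uu}=6,\qquad Q_t>0,\qquad B>0 .
\]
There are analytic functions $u_1(t)<u_c<u_2(t)$, at which $Q>0$ and which can be
taken as close to $u_c$ as we wish, such that for small $\pm(t-t_c)>0$
\[
\int_{u_1}^{u_2}Q_+^{3/2}\,(4Q+Q_u^2)\,B\,du=J_\pm(t)+J_0(t)\log|t-t_c| .
\]
Here $J_+$, $J_-$ and $J_0$ are analytic at $t_c$, and
$J_0(t)=-c\,(t-t_c)^3+O((t-t_c)^4)$ with $c>0$.
\end{lemma}

\begin{proof}
Let $\tau(t)$ be the local minimum value of $Q(\cdot,t)$. It is analytic, with
$\tau(t_c)=0$ and $\tau'(t_c)=Q_t>0$, so we may use $\tau$ in place of $t$. Write
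$Q=y^2+\tau$, where $y(u,t)$ is an analytic coordinate with $y_u=\sqrt3$ at
$(u_c,t_c)$. Define $u_1$ and $u_2$ by $y=\mp y_0$, with $y_0$ small. Since
$Q_u^2=4y^2y_u^2$, the integral is
\[
\int_{-y_0}^{y_0}(y^2+\tau)_+^{3/2}\sum_{j\ge0}b_j(\tau)\,y^j\,dy,
\qquad b_0(\tau)=4\beta\tau+O(\tau^2),\qquad b_2(0)=16\beta,
\]
where $\beta=B(u_c,t_c)/\sqrt3>0$. For small $y_0$ we have
$|b_j(\tau)|\le C(2y_0)^{-j}$ on a complex disc around $\tau=0$. Odd powers of $y$
contribute nothing.

By scaling, the range $|y|\le2\sqrt{|\tau|}$ contributes
$\sum_jc_j^\pm\,b_{2j}(\tau)\,\tau^{j+2}$, where $|c_j^\pm|\le C4^j$ and the sign is
that of $\tau$. On the remaining range, expand
\[
(y^2+\tau)^{3/2}=\sum_{k\ge0}\binom{3/2}{k}\tau^k|y|^{3-2k}
\]
and integrate term by term. The terms with $k\ne j+2$ sum to a convergent power
series in $\tau$ on each side of $0$. Those with $k=j+2$ contain
$2\int_{2\sqrt{|\tau|}}^{y_0}dy/y=-\log|\tau|+\text{const}$. So the coefficient of
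$\log|\tau|$ is
\[
-\sum_{j\ge0}\binom{3/2}{j+2}b_{2j}(\tau)\,\tau^{j+2}
=-\Big(\frac38\cdot4-\frac1{16}\cdot16\Big)\beta\tau^3+O(\tau^4)
=-\frac\beta2\,\tau^3+O(\tau^4).\qedhere
\]
\end{proof}

\subsection{The Gaussian factorized prior}\label{sec:factproof}

We now prove Result~\ref{res:fact}. Let $\kappa=1/(R_2\sqrt{R_1})$ and
$c_\ell=t+\kappa\ell$. Given $\bF$, the columns of $\sqrt m\,\bY$ are i.i.d.\
centred Gaussian vectors. The limiting spectral law of their covariance is the
law of $c_\ell$ under $\nu$. We use the Marchenko--Pastur theorem in the form
given in \cite{Sil}: for $z$ in the open first quadrant, $\zeta=z/(G+\alpha/z)$
is the unique solution in $\mathbb C^+$ of
\begin{equation}\label{eq:mp}
z^2=P(\zeta):=\zeta\Big(R_1+\int\frac{c_\ell}{\zeta-c_\ell}\,d\nu(\ell)\Big).
\end{equation}

\paragraph{The inverse moment.}
Let $\alpha>0$. Equation \eqref{eq:mp} says that
$zG=\int\zeta/(\zeta-c_\ell)\,d\nu$, with $\zeta=z^2/(\alpha+zG)$. As $z\to0$ we have
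$zG=-z^2\av{x^{-2}}+O(z^4)$, because the spectrum avoids $0$. Hence
$\alpha\av{x^{-2}}=\int d\nu/c_\ell$, which is analytic in $t>0$. By
\eqref{eq:mmse}, for every $\alpha\ge0$,
\begin{equation}\label{eq:MJ}
\MMSE(\Delta)=(\text{analytic in }\Delta)-\frac{8\Delta^2}{3\pi R_1^{3/2}}\,J(t),
\qquad J(t)=\int_{\Omega_t\cap(0,\infty)}w^3\,dx .
\end{equation}

\paragraph{Parametrization of the spectrum.}
Write $\zeta=u+i\sqrt q$ and $d_\ell=(u-c_\ell)^2+q$, and set
\[
\psi(u,q,t)=\int\frac{c_\ell^2}{d_\ell}\,d\nu,\qquad
M=\int\frac{c_\ell^2}{d_\ell^2}\,d\nu=-\psi_q,\qquad
N=\int\frac{c_\ell}{d_\ell}\,d\nu .
\]
Then $\im P=\sqrt q\,(R_1-\psi)$. On the curve $\{\psi=R_1,\ q>0\}$, direct
computation gives
\[
P(\zeta)=|\zeta|^2N>0,\qquad \re P'(\zeta)=2qM>0 .
\]
If $x\in\Omega_t$ is positive, then $\zeta(x)$ lies on this curve. Conversely, $P$
is locally invertible at each point of the curve. By the uniqueness in
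\eqref{eq:mp}, that point is $\zeta(x)$ for $x=\sqrt{P(\zeta)}$, and $x\in\Omega_t$.
So the curve parametrizes $\Omega_t\cap(0,\infty)$, with $w=x\sqrt q/|\zeta|^2$.

Since $\psi$ decreases strictly to $0$ in $q$, the curve is a graph $q=Q(u,t)$
over the set
\[
\mathcal U_t=\{u:\psi(u,0,t)>R_1\}.
\]
The function $Q$ is analytic there. It extends analytically across any boundary
point that lies outside the support of $c_\ell$. The derivative
$d(x^2)/du=P'(\zeta)(1+i\partial_u\sqrt Q)$ is real, so
\[
\frac{d(x^2)}{du}=\re P'(\zeta)\,\Big(1+\frac{Q_u^2}{4Q}\Big)
=\frac M2\,(4Q+Q_u^2).
\]
Changing variables from $x$ to $u$, we find
\begin{equation}\label{eq:J}
J(t)=\int_{\mathcal U_t}Q^{3/2}\,(4Q+Q_u^2)\,\frac{MN}{4(u^2+Q)^2}\,du .
\end{equation}

\paragraph{The outer edges.}
The function $\psi(\cdot,0,t)$ is infinite on the support of $c_\ell$, and it tends
to infinity at the boundary of that support. On each of the two outer half-lines
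it has non-zero derivative and tends to $0$ at infinity. So $\mathcal U_t$ has one
endpoint on each half-line, and both are simple zeros of $Q$.

A simple zero $u_0(t)$ depends analytically on $t$. If $u_0\ne0$, the integrand of
\eqref{eq:J} near $u_0$ is $|u-u_0|^{3/2}$ times an analytic function. Since
$\psi(0,0,t)=1$, the left endpoint is positive when $R_1>1$. When $R_1=1$ it is $0$
for all $t$, and the integrand is $u^{-1/2}$ times an analytic function. In both
cases, substituting $u=u_0(t)\pm s$ shows that a neighbourhood of the endpoint
contributes an analytic function of $t$. So does any interval with analytic
endpoints on whose closure $Q>0$.

If $R_2\ge1$, the support of $\nu$ is an interval, and $\mathcal U_t$ has no other
endpoints. Hence the MMSE is analytic.

\paragraph{The gap.}
If $R_2<1$, the support of $c_\ell$ has one gap, made of the points $u=t+\kappa b$
with $0<b<\ell_-$. With $\delta=t/\kappa=R_2\Delta$, we have there
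\[
\psi(u,0,t)=\int\Big(\frac{\delta+\ell}{\ell-b}\Big)^2d\nu(\ell).
\]
This function is strictly convex in $b$ and tends to infinity at both ends of the
gap. Its minimum over $b$ is continuous and strictly increasing in $\delta$, and
it tends to infinity with $\delta$. Letting first $\delta\to0$ and then $b\to0$
shows that the limit of this minimum at $\delta=0$ is at most $R_2<R_1$. So
\eqref{eq:Dc} has a unique positive solution. Let $t_c=\Delta_c/\sqrt{R_1}$.

For $t<t_c$, the gap contains two further simple zeros of $Q$. For $t>t_c$, it is
contained in $\mathcal U_t$. In both cases $J$ is analytic at $t$.

For $t=t_c$, the gap contains a single zero $u_c$ of $Q$, and $\psi_u=0$ there. At
$q=0$ we have $\psi_{uu}=6M$. Hence $Q_u=0$ and $Q_{uu}=\psi_{uu}/M=6$. Since
$\psi_u=0$, the derivative $\psi_t$ can be computed at fixed $b$, and so
$Q_t=\psi_t/M>0$. Lemma~\ref{lem:cusp} now applies to the part of \eqref{eq:J}
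near $u_c$, and the rest is analytic. Inserting this in \eqref{eq:MJ} and
differentiating three times gives \eqref{eq:log}, with $A>0$.

\paragraph{Small rank.}
The ratio $(\delta+\ell)/(\ell-b)$ decreases in $\ell$ on $[\ell_-,\ell_+]$, a set of
$\nu$-mass $R_2$. For $A_1,A_2>0$, the minimum of $A_1/b^2+A_2/(\ell-b)^2$ over
$0<b<\ell$ is $(A_1^{1/3}+A_2^{1/3})^3/\ell^2$. So the minimum in \eqref{eq:Dc} lies
between the values at $\ell=\ell_+$ and $\ell=\ell_-$ of
\[
\ell^{-2}\Big[(1-R_2)^{1/3}\delta_c^{2/3}+R_2^{1/3}(\delta_c+\ell)^{2/3}\Big]^3,
\qquad \delta_c=R_2\Delta_c .
\]
As $\ell_\pm=1+O(R_2^{1/2})$, it follows that $\delta_c$ is bounded and that
\[
\delta_c^{2/3}+R_2^{1/3}(1+\delta_c)^{2/3}=R_1^{1/3}+O(R_2^{1/2}).
\]
Solving for $\delta_c$ gives \eqref{eq:shift}. This completes the proof of
Result~\ref{res:fact}. \qed

\subsection{Orthogonal signals}\label{sec:flat}

Let $R_1=1$ and $\mu=\delta_1$, and put $\hat\mu=\frac12(\delta_{-1}+\delta_1)$. Then
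\eqref{eq:mmse} is also the MMSE formula for the symmetric model with spectrum
$\hat\mu$ that was studied in \cite{PBM}. Equation \eqref{eq:sc} becomes
$z=\omega+t\int d\hat\mu(s)/(\omega-s)$. Write $\omega=u+i\sqrt q$. The set $\Omega_t$
is parametrized by the graph $q=Q(u,t)$ on which
\[
\psi(u,q):=\int\frac{d\hat\mu(s)}{(u-s)^2+q}=\frac1t .
\]
Here $w=\sqrt Q/t$ and $\re(dz/d\omega)=2tQM$, with $M=-\psi_q$. As above, this
gives
\[
w^3\,dx=Q^{3/2}\,(4Q+Q_u^2)\,\frac{M}{2t^2}\,du .
\]
On $(-1,1)$ the function $\psi(\cdot,0)$ is strictly convex, with minimum $1$ at
$u=0$. So all zeros of $Q$ are simple, except at $(u,t)=(0,1)$. At that point
$Q_u=0$, $Q_{uu}=6$ and $Q_t=1$. By Lemma~\ref{lem:cusp}, the MMSE is analytic
except at $\Delta_c=1$, where \eqref{eq:log} holds for some $A>0$.

\appendix

\section{The high-dimensional limit of the Bayes error}\label{app:limit}

We prove Proposition~\ref{prop:limit}. We use Lemma~\ref{lem:reg} and the identity
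$\Phi=\av{V^2}$, whose proofs rely only on \eqref{eq:sc}. In this appendix $t$
stands for $\Delta\sqrt{m/p}$, which converges to its earlier value. The noise
then has entries of variance $t/m$.

Let $\mathbf J=\bY-\EE[\bS^*|\bY]$ be the posterior mean of the noise. Then
\begin{equation}\label{eq:tweedie}
\EE\|\bS^*-\EE[\bS^*|\bY]\|_F^2=tp-\EE\|\mathbf J\|_F^2,\qquad
\nabla\mathbf J=\mathrm{Id}-\frac mt\operatorname{Cov}(\bS^*|\bY)\preceq\mathrm{Id}.
\end{equation}
By \eqref{eq:MPhi}, it is enough to show that
$m^{-1}\EE\|\mathbf J\|_F^2\to4t^2\av{V^2}$.

Let $h$ be a smooth odd function with compact support, and let $h(\bY)$ denote
its action on the singular values. Put $\mathbf K=\mathbf J-h(\bY)$. Gaussian
integration by parts for $h(\bY)$, and \eqref{eq:tweedie} for $\mathbf J$, give
\begin{equation}\label{eq:stein}
\EE\operatorname{Tr}(\mathbf J\mathbf K^T)
=\frac tm\,\EE\operatorname{div}\mathbf K .
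\end{equation}

Write $\bY=\sum_i\lambda_iu_iv_i^T$. Almost surely the $\lambda_i$ are positive and
distinct. The map $\bY\mapsto\mathbf K$ is equivariant under rotations, so
$\mathbf K=\sum_ik_iu_iv_i^T$. Differentiating along rotations gives the usual
formula for the divergence (see e.g.\ \cite{CST}):
\[
\operatorname{div}\mathbf K=\sum_i\frac{\partial k_i}{\partial\lambda_i}
+(p-m)\sum_i\frac{k_i}{\lambda_i}
+\sum_{i<j}\Big(\frac{k_i-k_j}{\lambda_i-\lambda_j}
+\frac{k_i+k_j}{\lambda_i+\lambda_j}\Big).
\]
Each derivative and each quotient here is a diagonal entry of $\nabla\mathbf K$ in
an orthonormal basis. By \eqref{eq:tweedie}, each is at most
$C_h=1+\|h'\|_\infty$.

Fix $\eta>0$. Any quotient $k/d\le C_h$ satisfies
\[
\frac kd\le k\,\frac{d}{d^2+\eta^2}+C_h\,\frac{\eta^2}{d^2+\eta^2}.
\]
Apply this to every quotient. Both kernels are bounded and Lipschitz. Hence their
averages over the points $\pm\lambda_j$ converge uniformly to their convolutions
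with $\sY$. As $\sY$ is bounded, the second kernel contributes $O(C_h\eta)$. With
$V_\eta(x)=\re f(x+i\eta)$, we get
\[
\frac1{m^2}\,\EE\operatorname{div}\mathbf K
\le\frac2m\,\EE\sum_ik_iV_\eta(\lambda_i)+O(C_h\eta)+o(1).
\]
Here we used that $m^{-1}\EE\|\mathbf K\|_F^2$ is bounded. By \eqref{eq:stein},
\[
\frac1m\,\EE\|\mathbf K\|_F^2
\le\frac1m\,\EE\sum_ik_i\,(2tV_\eta-h)(\lambda_i)+O(C_h\eta)+o(1).
\]

Let $\epsilon^2=\limsup m^{-1}\EE\|\mathbf K\|_F^2$. The Cauchy--Schwarz inequality
gives
\[
\epsilon^2\le\epsilon\,\av{(2tV_\eta-h)^2}^{1/2}+O(C_h\eta).
\]
As $\eta\to0$, $V_\eta\to V$ boundedly on $\Omega_t$, by Lemma~\ref{lem:reg}(a).
Hence $\epsilon^2\le\av{(2tV-h)^2}$. Since $V$ is odd and bounded on $\Omega_t$, a
suitable choice of $h$ makes the right side as small as we wish. Finally,
$m^{-1}\EE\|h(\bY)\|_F^2\to\av{h^2}$, and the triangle inequality gives
$m^{-1}\EE\|\mathbf J\|_F^2\to4t^2\av{V^2}$. \qed

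\end{document}
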